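# Least-Weight Vibrating Trusses on Convex Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines the least weight of a plane truss that attaches given point masses to a rigid support and whose fundamental eigenvalue is not below a given bound. The support is any compact convex set with more than one point. Nodes and bars may be placed anywhere in the plane, the inertia of the bars is included by lumping it at the nodes, and no static constraints are imposed. We prove that the infimum equals $\sum_j\mu_j|u(p_j)|^2$, where $\mu_j$ is the mass at $p_j$ and the field $u$ depends only on the support and the bound. The optimal values of the usual semidefinite programs converge to this number as full ground structures fill the plane and the support. For smooth supports of positive curvature, $u$ is a global smooth solution of a nonlinear hyperbolic system. In this case all minimizing sequences converge to the same structure, which follows an orthogonal net of curves. Unless the support is a disc, this net is not one of the Hencky nets of Michell's static theory. The paper ends with an extension of the weight formula to spherical supports in any dimension.

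## 1 Introduction

This paper deals with the lightest truss that has a prescribed fundamental frequency. On a fixed ground structure one minimizes the sum of the bar volumes $x_i\ge0$ subject to

$$K(x)-\lambda\,(M(x)+M_0)\succeq0, \tag{1}$$

where $K(x)$ is the stiffness matrix, $M(x)$ the mass matrix of the bars, and $M_0$ the non-structural mass matrix. This semidefinite program (SDP) is due to Ohsaki et al. [10]. Achtziger and Kočvara [1] justified it for vanishing bars and related it to eigenvalue maximization. Fine discretizations are solved in [14]. The result depends strongly on the ground structure: in Examples 4.2 and 4.8 of [1], passing from $3\times3$ to $7\times7$ nodes halves the weight. One would therefore like to know the least weight over *all* trusses, and the shape of the structure that is being approximated.

For a static load, such questions are the subject of Michell's theory [9, 8]; see [6, 13] for circular and convex polygonal supports. Hegemier and Prager [7] connected Michell layouts with frequency design. Olhoff and Rozvany [11] showed that static grillage layouts remain optimal when the non-structural mass dominates. When the inertia of the structure matters, every added bar is also an added load. Turner [16] solved this problem for a single axially vibrating rod, and Prager and Taylor [12] gave the general optimality condition: the difference of the strain and kinetic energy densities of the fundamental mode is constant. We know of no solution of the layout problem with structural inertia for a curved or polygonal support.

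We solve the problem for every compact convex support $C\subset\mathbb R^2$ with more than one point, using lumped mass matrices and the whole plane as design domain. The Prager–Taylor condition suggests looking for a field $u$ such that

$$u=0\ \text{ on } C,\qquad\text{the principal strains of $u$ are }\pm\sqrt{\lambda(1+|u|^2)}\ \text{ outside } C. \tag{2}$$

There are two difficulties. First, (2) is a nonlinear hyperbolic system, whose characteristics could focus. Second, a structure built along the principal directions of $u$ could have another mode of lower frequency. Both difficulties disappear if the curvatures of the characteristics keep their signs. In statics this follows from Hencky's theorem, which fails here. We replace it by an invariant region, in the spirit of [5], that couples the curvatures to the mode (Lemma 3.2).

The main result is Theorem 4.1, which gives the least weight. In particular, the weight is additive in the masses: in the limit, nothing is saved by letting several masses share a structure. For smooth supports of positive curvature, Theorem 4.2 identifies the unique limiting structure. The lower bound follows Michell's method of virtual displacements, in the two-point form used in [3]. The upper bound comes from SDP duality. We also treat eigenvalue maximization, a class of harmonic loads, and consistent mass matrices in the limit of short bars.

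We write $S[v]=v^TSv$ and $S[v,w]=v^TSw$ for a symmetric matrix $S$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $e(\theta)=(\cos\theta,\sin\theta)$.

## 2 Problem definition, duality

### 2.1 Basic notations

Let $C\subset\mathbb R^2$ be compact and convex, with more than one point. We call $C$ *regular* if its boundary is a $C^\infty$ curve of positive curvature. Masses $\mu_j>0$ are given at finitely many points $p_j\notin C$.

A *ground structure* $G$ consists of finitely many nodes, including the $p_j$, and of bars joining pairs of distinct nodes. Nodes in $C$ are fixed. Bars may cross without being joined. Young's modulus and the density equal one, so weight and volume coincide. For a bar $i$ with ends $q,q'$, length $l_i$ and unit direction $t_i$, put

$$K_i[v]=\frac{\big((v(q')-v(q))\cdot t_i\big)^2}{l_i^2},\qquad M_i[v]=\frac{|v(q)|^2+|v(q')|^2}{2},$$

where the displacement $v$ vanishes at fixed nodes. Further,

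$$K(x)=\sum_i x_iK_i,\qquad M(x)=\sum_i x_iM_i,\qquad M_0[v]=\sum_j\mu_j|v(p_j)|^2 .$$

**The minimum volume problem.** Given $\lambda>0$, a truss $x\ge0$ is *feasible* if it satisfies (1). By [1, Prop. 2.2(c)], this means that its smallest well-defined eigenvalue is at least $\lambda$. Define

$$V(G)=\inf\Big\{\sum_i x_i\ \Big|\ x\text{ feasible on }G\Big\},\qquad V^*=\inf_G V(G).$$

Dilating the plane by $\sqrt\lambda$, with $x$ unchanged, divides $K(x)$ by $\lambda$. Hence we take $\lambda=1$ whenever $\lambda$ is not displayed. The field for general $\lambda$ is $y\mapsto u(\sqrt\lambda\,y)$, where $u$ is the field constructed below for the support $\sqrt\lambda\,C$.

### 2.2 The dual problem

Let $U$ assign to each node a matrix in $\mathbb R^{k\times2}$, where $k$ is arbitrary. We call $U$ *admissible* if it vanishes at fixed nodes and, for each bar,

$$|(U(q')-U(q))\,t_i|^2\le l_i^2\Big(1+\tfrac12|U(q)|^2+\tfrac12|U(q')|^2\Big). \tag{3}$$

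**Lemma 2.1.** *If $\sum_j\mu_j|U(p_j)|^2\le W<\infty$ for all admissible $U$, then $V(G)\le W$.*

*Proof.* The dual SDP maximizes $\operatorname{tr}(M_0Z)$ subject to $Z\succeq0$ and $\operatorname{tr}((K_i-M_i)Z)\le1$ for all $i$. Write $Z=\sum v_kv_k^T$ and take the vectors $v_k(q)$ as the rows of $U(q)$. The constraints become (3), so the dual value is at most $W$. A small multiple of the identity is strictly feasible. If a conic program is strictly feasible and bounded, then its dual is solvable with the same value [2]. ∎

## 3 The optimal net

### 3.1 The characteristic system

In Sections 3.1–3.3, $C$ is regular, $P$ is its perimeter, and $\Omega$ is the closure of $\mathbb R^2\setminus C$. Let $z_0(r)$, $r\in\mathbb R$, run counterclockwise along $\partial C$, with outer normal $e(\Theta(r))$. We choose the parameter so that

$$z_0'=\sigma\,e(\Theta+\pi/2),\qquad \sigma+\Theta'=1,\qquad\Theta(0)=0.$$

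The functions $\sigma$ and $\Theta'$ are positive and have period $L=P+2\pi$. We work in the half-plane

$$H=\{(\xi,\eta)\mid \tau:=\xi+\eta\ge0\}$$

and regard $\tau$ as time. "Periodic" means invariant under the shift $(\xi,\eta)\mapsto(\xi-L,\eta+L)$.

The unknowns are $w=(A,B,R)$ and $h_1,h_2,k_1,k_2$. The $h_i$ will be the speeds of the lines of the net, and the $k_i$ their rates of turning. The entries of $w$ will be normalized components and the normalized rotation of $u$. Put

$$Q=R^2-1,\qquad g_1=A+RB,\qquad g_2=B+RA,$$

$$\begin{aligned}X_1&=(1-Ag_1,\ R-Bg_1,\ -QB),&\qquad Y_1&=(B,-A,2),\\ X_2&=(R-Ag_2,\ 1-Bg_2,\ -QA),& Y_2&=(-B,A,2),\end{aligned}$$

$$E=R(Ak_1h_2-Bk_2h_1)-\tfrac14Q(A^2-B^2)h_1h_2 .$$

Consider the system

$$\begin{gathered}w_\xi=h_1X_1+k_1Y_1,\\ \partial_\xi h_2=h_1k_2,\qquad\partial_\xi k_2=E,\qquad \partial_\eta h_1=h_2k_1,\qquad\partial_\eta k_1=-E,\end{gathered} \tag{4}$$

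with the following data at $(\xi,\eta)=(-r,r)$:

$$w=(0,0,1),\qquad h_1=h_2=\sigma(r)/\sqrt2,\qquad k_1=k_2=\Theta'(r)/2 .$$

This is a semilinear hyperbolic system with constant characteristics and smooth periodic data. It has a unique smooth periodic solution on a maximal strip $0\le\tau<T_*$, and $T_*<\infty$ only if the solution is unbounded; see [4, Ch. 3]. Indeed, the time step of Picard's iteration depends only on the supremum norm, and the successive derivatives solve linear systems.

**Lemma 3.1.** *On the strip, $w_\eta=h_2X_2+k_2Y_2$ and $A^2+B^2<1$.*

*Proof.* Regard $X_i,Y_i$ as vector fields in $w$-space. Then

$$\begin{aligned}X_1g_1&=1+R^2-g_1^2-QB^2,&\qquad Y_1g_1&=3B-RA,\\ X_1g_2=X_2g_1&=2R-g_1g_2-QAB,& Y_1g_2&=g_1.\end{aligned} \tag{5}$$

Let $[X,Y]=Y'X-X'Y$, where the prime denotes the Jacobian in $w$, and let $Y_0=Y_1+Y_2=(0,0,4)$. Differentiation, using (5), gives

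$$\begin{aligned}[X_1,X_2]&=\tfrac14Q(A^2-B^2)Y_0,&\qquad [Y_1,Y_2]&=0,\\ [Y_1,X_2]&=X_1-RA\,Y_0,& [Y_2,X_1]&=X_2-RB\,Y_0.\end{aligned}$$

For $Z_i=h_iX_i+k_iY_i$ this means

$$Z_2'Z_1-Z_1'Z_2=h_2k_1X_1-h_1k_2X_2-EY_0.$$

By (4), it follows that $\partial_\xi(w_\eta-Z_2)=Z_1'(w_\eta-Z_2)$. At $\tau=0$ we have $w_\eta=w_\xi=Z_1=Z_2$. Hence $w_\eta=Z_2$ everywhere.

The second assertion follows from $\partial_\xi(1-A^2-B^2)=-2h_1g_1(1-A^2-B^2)$. ∎

The equations are now symmetric under the simultaneous exchanges $1\leftrightarrow2$, $\xi\leftrightarrow\eta$, $A\leftrightarrow B$. Define

$$s=(1-A^2-B^2)^{-1/2},\qquad a=sA,\qquad b=sB.$$

Then $s^2=1+a^2+b^2$ and

$$\begin{aligned}s_\xi&=h_1g_1s,&\quad a_\xi&=h_1s+k_1b,&\quad b_\xi&=h_1sR-k_1a,\\ s_\eta&=h_2g_2s,& b_\eta&=h_2s+k_2a,& a_\eta&=h_2sR-k_2b.\end{aligned} \tag{6}$$

Finally, define an angle $\theta$, the frame $e_1=e(\theta)$, $e_2=e(\theta+\pi/2)$, and a map $z$ into the plane by

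$$d\theta=-k_1d\xi+k_2d\eta,\qquad dz=h_1e_1d\xi+h_2e_2d\eta. \tag{7}$$

Both forms are closed by (4). The data allow us to choose the constants so that $\theta(-r,r)=\Theta(r)-\pi/4$ and $z(-r,r)=z_0(r)$. The images under $z$ of the coordinate lines form the *net*.

### 3.2 Curvature inequalities, global existence

Where $h_1,h_2>0$, put $D_1=h_1^{-1}\partial_\xi$, $D_2=h_2^{-1}\partial_\eta$ and $\kappa_i=k_i/h_i$. By (4), the curvature $\kappa_2$ satisfies

$$D_1\kappa_2=-\kappa_2^2+R(A\kappa_1-B\kappa_2)-\tfrac14Q(A^2-B^2). \tag{8}$$

The last term has no fixed sign, so (8) does not directly preserve positivity of the curvatures. We prove stronger inequalities instead.

**Lemma 3.2.** *Let $f=\frac12(R-1)(A-B)$. For $0<\tau<T_*$ we have $A,B>0$, $R>1$,*

$$h_1\ge\sigma(-\xi)/\sqrt2,\qquad h_2\ge\sigma(\eta)/\sqrt2, \tag{9}$$

$$\kappa_1>\max\{0,-f\},\qquad\kappa_2>\max\{0,f\}. \tag{10}$$

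*Proof.* At $\tau=0$, the $h_i$ are positive and (10) holds. Suppose that this remains true for $\tau<\tau_1$, where $0<\tau_1<T_*$. We draw three conclusions for $0<\tau\le\tau_1$.

First, (4) gives (9). Second, by the equations for $a_\xi$ and $b_\eta$, the functions $a,b$ are positive for small $\tau>0$ and cannot have a first zero. Third, the equation

$$(R-1)_\xi=2k_1-h_1B(R+1)(R-1)$$

gives $R>1$.

By periodicity, it remains to exclude equality in (10) at time $\tau_1$. By symmetry, assume that $\kappa_2=\max\{0,f\}$ at some point. If $A<B$ there, then $\kappa_2=0$, and (8) gives

$$D_1\kappa_2=RA\kappa_1+\tfrac14Q(B^2-A^2)>0 .$$

This is impossible, because $\kappa_2>0$ at earlier times.

If $A\ge B$, then $\kappa_2=f\ge0$. From the equation for $w_\xi$,

$$D_1f=\kappa_1\Big(A-B+\tfrac12(R-1)(A+B)\Big)-\tfrac12(R-1)^2-f\big((R+1)B+g_1\big).$$

Subtract this from (8), using $\kappa_2=f$ and $\frac14Q(A^2-B^2)=\frac12f(R+1)(A+B)$. We obtain

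$$D_1(\kappa_2-f)=\kappa_1(B+f)+Bf+\tfrac12(R-1)^2\big(1-(A-B)^2\big).$$

The right-hand side is positive, since $0<A,B<1$. This contradicts $\kappa_2>f$ at earlier times. ∎

The next bounds do not depend on $C$. This will allow us to treat corners and straight sides.

**Lemma 3.3.** *We have $T_*=\infty$, and on $H$*

$$R\le1+2\tau,\qquad h_i+k_i\le2\exp(6\tau^2+5\tau),\quad i=1,2.$$

*Proof.* Integrating $d\theta$ along the two coordinate lines from $\partial H$ to $(\xi,\eta)$ gives

$$\int_{-\eta}^{\xi}k_1\,d\xi'+\int_{-\xi}^{\eta}k_2\,d\eta'=\Theta(\eta)-\Theta(-\xi)\le\tau .$$

Both integrals are nonnegative. Since $R_\xi=2k_1-h_1QB$ and $R\ge1$, we conclude that

$$R\le1+2\tau,\qquad\int_{-\eta}^\xi h_1QB\,d\xi'\le2\tau .$$

Put $\Lambda=h_2+(3-B)k_2\ge h_2+k_2$. By (4),

$$\Lambda_\xi=h_1k_2\big(1-R-B(3R-2RB-A)\big)+Ak_1k_2+(3-B)h_2\Big(RAk_1+\tfrac14h_1Q(B^2-A^2)\Big).$$

The first term is nonpositive, so $\Lambda_\xi\le(3Rk_1+h_1QB)\Lambda$. As $\Lambda\le2$ at $\tau=0$, Gronwall's inequality gives the bound for $i=2$. The case $i=1$ is symmetric. All unknowns are thus bounded on bounded time intervals, and $T_*=\infty$. ∎

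**Theorem 3.4.** *Let $C$ be regular. Then $z$ induces a diffeomorphism from $H$, taken modulo the shift, onto $\Omega$, and*

$$\tau\le(P+2\pi)\big(1+2\operatorname{dist}(z,C)/P\big). \tag{11}$$

*The field defined by $u\circ z=ae_1-be_2$, and by $u=0$ on $C$, is smooth on $\Omega$ and solves (2).*

*Proof.* Glue the half-cylinder $H/\text{shift}$ to $C$ along $z_0$, and extend $z$ by the identity on $C$. On the seam, $z_\xi+z_\eta=\sigma e(\Theta)$ points out of $C$. Hence the extended map is a local homeomorphism. The Euclidean metric pulls back to $h_1^2d\xi^2+h_2^2d\eta^2$ on $H$, so the glued surface is complete by (9). A local isometry from a complete connected surface to the plane is a covering, and therefore a bijection.

Lift the shortest segment from $z(\xi,\eta)$ to $C$. By (9), its length is at least

$$\frac1{\sqrt2}\int\big(h_1|d\xi|+h_2|d\eta|\big)\ \ge\ \frac12\int_{-\xi}^{\eta}\sigma\,dr\ \ge\ \frac P2\Big\lfloor\frac\tau L\Big\rfloor.$$

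This proves (11). Finally, $D_i$ is now the derivative in the direction $e_i$, and (6), (7) give

$$D_1u=s(e_1-Re_2),\qquad D_2u=s(Re_1-e_2). \tag{12}$$

Thus the principal strains are $s$ along $e_1$ and $-s$ along $e_2$, with $s^2=1+|u|^2$. ∎

### 3.3 An inequality for bars of arbitrary length

Condition (2) is local, while a bar may join distant points. The following convexity property closes this gap.

**Lemma 3.5.** *The function $F=\frac12|u|^2$ is convex on $\mathbb R^2$.*

*Proof.* On $\Omega$ we have $D_iF=s^2g_i$, $D_1e_1=-\kappa_1e_2$ and $D_1e_2=\kappa_1e_1$. The Hessian of $F$ in the frame $e_1,e_2$ therefore has the entries

$$F_{11}=D_1(s^2g_1)+\kappa_1s^2g_2,\qquad F_{12}=D_1(s^2g_2)-\kappa_1s^2g_1 .$$

Using (5) and symmetry, we find

$$\begin{aligned}F_{11}/s^2&=1+R^2+A^2+B^2+2RAB+4B\kappa_1,\\ F_{22}/s^2&=1+R^2+A^2+B^2+2RAB+4A\kappa_2,\\ F_{12}/s^2&=2R+R(A^2+B^2)+2AB=:J .\end{aligned} \tag{13}$$

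By symmetry, assume $A\ge B$. Put $\varrho=R-1$ and $m=\varrho(A-B)^2\in[0,\varrho]$. By (10), $4A\kappa_2\ge2m$. Hence

$$F_{11}/s^2\ge J+\varrho^2-m>0,\qquad F_{22}/s^2\ge J+\varrho^2+m .$$

The determinant is at least $s^4(2J\varrho^2-m^2)\ge0$. So the Hessian is positive semidefinite on $\Omega$. Since $F$ is $C^1$ on the plane and vanishes on $C$, it is convex along every line. ∎

**Proposition 3.6.** *Every bar in the plane satisfies*

$$\Gamma_i:=1+M_i[u]-K_i[u]\ \ge\ \tfrac1{32}\min\{1,l_i^2\}. \tag{14}$$

*Proof.* Parametrize the bar by $\zeta\in[0,1]$ and denote averages over it by $\langle\cdot\rangle$. Let $t$ be its direction, $\varepsilon_u=t\cdot(\nabla u)t$ the strain, and $F_{tt}$ the second derivative of $F$ along $t$. Then $K_i[u]=\langle\varepsilon_u\rangle^2$. The error formula for the trapezoidal rule gives

$$\Gamma_i=l_i^2\big\langle\zeta(1-\zeta)F_{tt}\big\rangle+\big\langle s^2-\varepsilon_u^2\big\rangle+\big\langle(\varepsilon_u-\langle\varepsilon_u\rangle)^2\big\rangle. \tag{15}$$

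Inside $C$ we have $s^2-\varepsilon_u^2=1$. Outside, with $t=t^1e_1+t^2e_2$, equation (12) gives $s^2-\varepsilon_u^2=s^2(2t^1t^2)^2$. Thus all three integrands are nonnegative.

If $s^2-\varepsilon_u^2\ge1/16$ on at least half of the bar, then $\Gamma_i\ge1/32$. Otherwise, at least half of the bar lies in $\Omega$ and satisfies $|2t^1t^2|<1/4$. There, (13) and $J\le4R$ give $F_{tt}\ge s^2(1+R^2-R)\ge1$. The integral of $\zeta(1-\zeta)$ over a set of measure $1/2$ is at least $5/96$, so $\Gamma_i\ge l_i^2/32$. ∎

### 3.4 Arbitrary convex supports

The next proposition collects the properties that survive without smoothness. In (c), a prime marks the value at the second point.

**Proposition 3.7.** *Let $C$ be compact and convex, with more than one point. There are locally Lipschitz maps $z,\theta,a,b$ on $H$ and a locally Lipschitz field $u$ on $\mathbb R^2$ with the following properties, where $s=(1+a^2+b^2)^{1/2}$.*

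*(a) The field $u$ vanishes on $C$, $|u|\ge\operatorname{dist}(\cdot,C)$, $|u|^2$ is convex, and (14) holds.*

*(b) We have $z(\partial H)\subset C$, $z(H)\supset\mathbb R^2\setminus C$, $a,b\ge0$, and $u\circ z=ae_1-be_2$.*

*(c) Each bounded part of $H$ has a constant $c$ such that the following holds for small $\delta$. If $\xi$ increases by at most $\delta$, with $\eta$ fixed, then $l=|z'-z|$ and $\varphi=\theta-\theta'$ lie in $[0,c\delta]$, and*

$$z'-z=l\,e(\vartheta)\ \text{ for some }\vartheta\in[\theta',\theta],\qquad|a'-a-\varphi b-ls|\le c\delta^2 .$$

*The same holds for a step in $\eta$, with $\varphi=\theta'-\theta$, direction $e(\vartheta+\pi/2)$, $\vartheta\in[\theta,\theta']$, and $a,b$ interchanged.*

*Proof.* Let first $C$ be regular. By Lemma 3.3, (6) and (7), the functions $s,a,b$ and the first derivatives of $z,\theta,s,a,b$ are bounded in terms of $\tau$ alone. Integrating (6) and (7) over one step gives (c), with $c$ independent of $C$. The inequality $a_\xi\ge h_1$ gives $|u|\ge\operatorname{dist}(\cdot,C)$. The other assertions were proved above.

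In general, choose regular sets $C_n\to C$ in the Hausdorff metric [15]. Their perimeters converge to a positive number. By (11), (12) and the bounds just mentioned, the fields $u_n$ are uniformly Lipschitz on bounded subsets of the plane. By the Arzelà–Ascoli theorem, $u_n,z_n,\theta_n,a_n,b_n$ converge locally uniformly along a subsequence. By (11) and periodicity, each point outside $C$ has, for large $n$, a preimage under $z_n$ in a fixed compact subset of $H$. Hence it lies in $z(H)$. All the other properties pass directly to the limit. ∎

## 4 Solution of the design problems

### 4.1 The minimum volume problem

**Theorem 4.1.** *Let $C\subset\mathbb R^2$ be compact and convex, with more than one point. Let $\lambda>0$, and let $u$ be the corresponding field. For every choice of the masses, the following assertions hold.*

*(a) The least volume over all trusses is*

$$V^*=\sum_j\mu_j\,|u(p_j)|^2 .$$

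*(b) Every feasible truss satisfies $\sum x_i\ge V^*+\frac1{32}\sum x_i\min\{1,\lambda l_i^2\}$. In particular, no finite truss is optimal.*

*(c) For large $N$, there are ground structures consisting of $O(N^2)$ chords of the net with $V(G)\le V^*+O(1/N)$.*

*(d) Let $G_n$ be ground structures in which all pairs of nodes are joined. Assume that every point of the plane is a limit of nodes of $G_n$, and that every point of $C$ is a limit of fixed nodes. Then $V(G_n)\to V^*$.*

*Proof.* For any truss, the definition of $\Gamma_i$ gives

$$\sum_ix_i=M_0[u]+\big(K(x)-M(x)-M_0\big)[u]+\sum_ix_i\Gamma_i . \tag{16}$$

By (1) and (14), $V^*\ge M_0[u]$. Moreover, (b) will follow from (a).

For the converse inequality, fix a preimage in $H$ of each $p_j$. Take a partition $r_0<\dots<r_N$ of a fixed interval, with steps at most $\delta$ and $N\le c/\delta$, such that these preimages are among the points

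$$\omega_{ik}=(-r_i,r_k),\qquad i\le k .$$

Here and below, $c$ denotes constants independent of $\delta$. Call $k-i$ the *level* of $\omega_{ik}$. Let $G$ have the nodes $z(\omega_{ik})$, with coinciding points identified. For $i<k$, join $z(\omega_{ik})$ to $z(\omega_{i+1,k})$ and to $z(\omega_{i,k-1})$, omitting chords of length zero. The nodes of level zero are fixed.

With a view to (d), we allow the nodes of $G$ to be moved slightly. We require that the $p_j$ stay in place, that fixed nodes stay in $C$, and that the length and angle of each bar change by at most $\delta^2$.

Let $U$ be admissible on $G$. At each $\omega_{ik}$ put $\alpha=|Ue_1|$ and $\beta=|Ue_2|$, so that $|U|^2=\alpha^2+\beta^2$. Let $\Delta_n$ be the largest of the numbers $0$, $\alpha-a$, $\beta-b$ over the levels up to $n$. Then $\Delta_0=0$.

Consider a step in $\xi$ from level $n-1$ to level $n$, in the notation of Proposition 3.7(c). The corresponding bar has a direction $t=e(\vartheta)$ with

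$$|\vartheta-\theta|+|\vartheta-\theta'|\le\varphi+2\delta^2 .$$

Expanding $t$ in the two frames gives

$$|Ut|\le\alpha+|\vartheta-\theta|\beta,\qquad|U't|\ge(1-c\delta^2)\alpha'-|\vartheta-\theta'|\beta' .$$

Together with (3), this yields

$$(1-c\delta^2)\alpha'\le\alpha+(\varphi+2\delta^2)\max\{\beta,\beta'\}+(l+\delta^2)\sqrt{1+\max\{|U|^2,|U'|^2\}} .$$

For an omitted chord we have $U'=U$, and the same inequality holds.

The first maximum is at most $b+c\delta+\Delta_n$, and the square root is at most $s+c\delta+2\Delta_n$. Proposition 3.7(c) therefore gives

$$(1-c\delta^2)(\alpha'-a')\le\Delta_{n-1}+c\delta\Delta_n+c\delta^2 .$$

The step in $\eta$ gives the same bound for $\beta'-b'$. Thus $(1-c\delta)\Delta_n\le\Delta_{n-1}+c\delta^2$. Since $N\le c/\delta$, we obtain $\Delta_N\le c\delta$ for small $\delta$.

Consequently $\sum\mu_j|U(p_j)|^2\le M_0[u]+c\delta$ for all admissible $U$, and Lemma 2.1 gives

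$$V(G)\le M_0[u]+c\delta .$$

This proves (a), (b) and (c). For fixed $\delta$ and large $n$, the ground structure $G_n$ in (d) contains a permitted perturbation of $G$. Hence $\limsup V(G_n)\le V^*+c\delta$, and (d) follows. ∎

### 4.2 Uniqueness of the optimal structure

To a truss $x$ we assign a measure $\nu_x$ on pairs consisting of a point and an unoriented direction. It spreads the volume $x_i$ uniformly along bar $i$ and records the direction $t_i$. For regular $C$ and $p_j=z(\xi_j,\eta_j)$, let $\mathcal T_j$ be the image under $z$ of the triangle $\{\xi\le\xi_j,\ \eta\le\eta_j\}\cap H$.

**Theorem 4.2.** *Let $C$ be regular. There are nonnegative measures $\nu_1,\nu_2$ on $\bigcup_j\mathcal T_j$, depending linearly on the $\mu_j$, such that*

$$\nu_{x^n}\to\nu_1\otimes\delta_{e_1}+\nu_2\otimes\delta_{e_2}\quad\text{weakly}$$

*for every sequence of feasible trusses $x^n$ whose volumes tend to $V^*$.*

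*Proof.* Put $S_n=K(x^n)-M(x^n)-M_0\succeq0$. By (16),

$$S_n[u]\to0,\qquad\sum_ix_i^n\Gamma_i\to0 .$$

By the second term in (15), the volume inside $C$ tends to zero. Moreover, any subsequential vague limit $\nu$ is carried by the pairs over $\Omega$ where $\varepsilon_u^2=s^2$. Thus $\nu=\nu_1\otimes\delta_{e_1}+\nu_2\otimes\delta_{e_2}$, with measures $\nu_1,\nu_2$ on $\Omega$ of total mass at most $V^*$.

Let $v$ be smooth on $\Omega$, compactly supported and zero on $\partial C$, and extend it by zero. Since $v$ is Lipschitz, $S_n[v]\le K(x^n)[v]$ is bounded. The Cauchy–Schwarz inequality gives $S_n[u,v]\to0$. By the third term in (15) and by (14), uniformly over all bars,

$$K_i[u,v]=\langle\varepsilon_u\varepsilon_v\rangle+O(\sqrt{\Gamma_i}),\qquad M_i[u,v]=\langle u\cdot v\rangle+O(\sqrt{\Gamma_i}).$$

As $\sum x_i^n\sqrt{\Gamma_i}\to0$, we obtain in the limit

$$\int\mathcal L_1v\,d\nu_1+\int\mathcal L_2v\,d\nu_2=\sum_j\mu_j\,u(p_j)\cdot v(p_j), \tag{17}$$

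where

$$\mathcal L_1v=s\,e_1\cdot D_1v-u\cdot v,\qquad\mathcal L_2v=-s\,e_2\cdot D_2v-u\cdot v .$$

Choose $T>\max_j\tau(p_j)$. Let $\chi(\tau)$ be a smooth nonincreasing cutoff that equals one exactly on $[0,T]$. By (12),

$$\mathcal L_1(\chi u)=\chi+sa\chi'/h_1\le\chi,\qquad\mathcal L_2(\chi u)=\chi+sb\chi'/h_2\le\chi .$$

Equation (17) now gives $V^*\le\int\chi\,d\nu$. Hence $\nu$ has mass $V^*$ and is carried by $\{\tau\le T\}$. No mass is lost, so the convergence is weak.

It remains to identify $\nu$. Given smooth functions $\psi_1,\psi_2$ on $\Omega$, solve on $H$ the linear hyperbolic system

$$\begin{aligned}D_1\alpha&=\kappa_1\beta+A\alpha+B\beta+\psi_1/s,\\ D_2\beta&=\kappa_2\alpha+A\alpha+B\beta+\psi_2/s,\end{aligned}$$

with zero data. Its solution is smooth and periodic, and $v=\alpha e_1-\beta e_2$ satisfies $\mathcal L_iv=\psi_i$. Inserting $\chi v$ in (17), we get

$$\int\psi_1\,d\nu_1+\int\psi_2\,d\nu_2=\sum_j\mu_j\,u(p_j)\cdot v(p_j).$$

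This determines $\nu_1,\nu_2$, so the whole sequence converges. The right-hand side is linear in the $\mu_j$, and $v(p_j)$ depends only on the values of $\psi_1,\psi_2$ on $\mathcal T_j$. ∎

Equation (17) says that $u$ is an eigenmode of the limiting structure. The masses determine how much material is placed on the net, but they affect neither the net nor this mode.

### 4.3 Related formulations

In this subsection, $C$ is as in Theorem 4.1.

**Corollary 4.3 (Maximizing the minimal eigenvalue).** *The supremum of the fundamental eigenvalue over all trusses of volume at most $\overline V>0$ is the unique solution $\lambda$ of $V^*(\lambda)=\overline V$.*

*Proof.* If $x$ is feasible for $\lambda$ and $0<r<1$, then $rx$ is feasible for $r\lambda$. So the positive function $V^*(\lambda)/\lambda$ is nondecreasing, and $V^*$ increases strictly from $0$ to $\infty$.

By Theorem 4.1(a), $|u|$ does not depend on the approximating sequence used in Proposition 3.7. The compactness argument there thus gives $|u_n|\to|u|$ locally uniformly for every sequence of regular sets $C_n\to C$. By a diagonal argument, the same holds for arbitrary convex $C_n\to C$. Applied to dilations of $C$, this shows that $V^*(\lambda)$ is continuous. The assertion follows. ∎

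Next, let harmonic forces of angular frequency $\sqrt\lambda$ and amplitudes $f_j$ act in phase at the $p_j$. Below resonance, a bound $\gamma>0$ on the dynamic compliance is expressed by

$$K(x)-\lambda(M(x)+M_0)\succeq\mathbf f\mathbf f^T/\gamma,\qquad\mathbf f=(f_j)_j; \tag{18}$$

see [17]. Here we also allow $\mu_j=0$.

**Corollary 4.4 (Harmonic loads).** *Assume that each $f_j$ is a nonnegative combination of $e_1$ and $-e_2$, taken at a preimage of $p_j$. Then the infimum of the volume under (18) is*

$$\sum_j\mu_j|u(p_j)|^2+\frac1{\lambda\gamma}\Big(\sum_jf_j\cdot u(p_j)\Big)^2 .$$

*Proof.* Replace $M_0$ by $M_0+\mathbf f\mathbf f^T/(\lambda\gamma)$ in (16) and in the dual SDP. The estimates $\alpha\le a+c\delta$ and $\beta\le b+c\delta$, together with the sign assumption, give $|\sum U(p_j)f_j|\le\sum f_j\cdot u(p_j)+c\delta$. The rest of the proof of Theorem 4.1(a) is unchanged. ∎

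**Corollary 4.5 (Consistent mass matrices).** *Replace $M_i$ by the consistent mass matrix, and restrict the trusses to a sufficiently large fixed disc and to bars of length at most $\ell$. Then the infimum of the volume tends to $V^*$ as $\ell\to0$.*

*Proof.* The consistent mass form is $M_i[v]-\frac16|v(q')-v(q)|^2$. So the trusses of Theorem 4.1(c) remain feasible. They stay in a bounded set, and their bars have length $O(1/N)$. Conversely, $u$ is Lipschitz on the disc. Testing (1) with $u$ and using (14) gives $V^*\le(1+c\ell^2)\sum x_i$. ∎

**Remark 4.6.** The formulations in [1] also contain static compliance bounds. For forces $f_j$ acting at the masses, (1) implies that the static compliance is at most $\sum_j|f_j|^2/(\lambda\mu_j)$. Any bound at least this large is redundant, and Theorem 4.1 applies. Tighter static bounds are not covered. ◊

## 5 Examples

**Example 5.1.** Let $C$ be a disc of radius $\rho_0$. The data of (4) are constant. By uniqueness and symmetry, $A=B$, $h_1=h_2$ and $k_1=k_2$, so $E=0$. The net consists of the logarithmic spirals that meet the radii at $45^\circ$. The equation for $a_\xi$ shows that $|u|=g(\rho)$, where $\rho$ is the distance from the centre and

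$$g'=g/\rho+2\sqrt{\lambda(1+g^2)},\qquad g(\rho_0)=0 .$$

As $\lambda\to0$, the quotient $g/\sqrt\lambda$ tends to $2\rho\log(\rho/\rho_0)$. This is the volume of Michell's spiral cantilever for unit load and unit stress [9]. ◊

**Example 5.2.** The orthogonal nets of Michell's theory are Hencky nets, that is, they satisfy $\theta_{\xi\eta}=0$ [8]. Among regular supports, our net has this property only for discs.

To see this, let $n$ be the distance from $C$, let $\kappa$ be the curvature of $\partial C$, and let $\dot\kappa$ be its derivative in arclength. On $\partial C$ we have $\kappa_1=\kappa_2=\kappa/\sqrt2$ and, by (8), $D_1\kappa_2=D_2\kappa_1=-\kappa^2/2$. Hence

$$\kappa_1-\kappa_2=-\sqrt2\,\dot\kappa\,n+O(n^2),\qquad A,B=\sqrt2\,n+O(n^2).$$

The identity

$$(D_1+D_2)(A-B)=(\kappa_1-\kappa_2)(A+B)-(A-B)(g_1+g_2)$$

then gives $A-B=O(n^3)$. Therefore

$$\frac{\theta_{\xi\eta}}{h_1h_2}=\frac E{h_1h_2}=-2\dot\kappa\,n^2+O(n^3),$$

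which vanishes identically only if $\kappa$ is constant. ◊

## 6 An Extension: spherical supports in space

The definitions of Section 2 and Lemma 2.1 carry over to $\mathbb R^d$. We do not solve the problem for general convex bodies when $d\ge3$. For balls, however, the method gives the least volume.

**Theorem 6.1.** *Let $C\subset\mathbb R^d$, $d\ge2$, be the ball of radius $\rho_0>0$ about the origin. Then $V^*=\sum_j\mu_j\,g(|p_j|)^2$, where*

$$g'=g/\rho+2\sqrt{(d-1)\lambda(1+g^2)},\qquad g(\rho_0)=0. \tag{19}$$

*Proof.* Take $\lambda=1$ and extend $g$ by zero for $\rho<\rho_0$. Differentiating (19) shows that $g$ is convex and nondecreasing. Hence $y\mapsto g(|y|)^2$ is convex.

Let $S_k$ run through the standard basis of the skew-symmetric matrices, each having one entry $1$ and one entry $-1$. For unit vectors $t$,

$$\sum_k|S_ky|^2=(d-1)|y|^2,\qquad\sum_k(t\cdot S_ky)^2=|y|^2-(t\cdot y)^2 .$$

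Put $v_k(y)=\phi(|y|)S_ky$, where $\phi=g/(\rho\sqrt{d-1})$. Then $\sum|v_k|^2=g^2$, and

$$\sum_k\big(t\cdot(\nabla v_k)t\big)^2=\phi'^2\,\frac{(t\cdot y)^2}{\rho^2}\big(\rho^2-(t\cdot y)^2\big)\le\frac{\rho^2\phi'^2}4\le1+g^2 .$$

Jensen's inequality and convexity give $\sum_k(K_i-M_i)[v_k]\le1$ for every bar. Testing (1) with the $v_k$ and summing proves the lower bound.

For the upper bound it suffices to consider one mass at $p$, because feasible trusses for separate masses can be added. Let $\rho_n=\rho_0+n\delta$, with $\rho_N=|p|$ and $\delta$ small. We build a finite ground structure inwards from $p$.

Each node $y$ of radius $\rho_n$ carries an orthonormal basis $b_1,\dots,b_{d-1}$ of $y^\perp$, and thus $2(d-1)$ directions $t=(y/|y|\pm b_k)/\sqrt2$. For $n\ge1$ and each such $t$, join $y$ to the first point $y-l_nt$ of radius $\rho_{n-1}$. Give this new node a basis with one vector in the plane spanned by $y$ and $t$. Then $l_n=\sqrt2\,\delta+O(\delta^2)$. Moreover, $t$ lies in the span of two orthogonal directions of the new node, and makes the angle $\varphi_n=\delta/\rho_n+O(\delta^2)$ with one of them.

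Let $U$ be admissible. Let $\gamma_n$ be $\sqrt{2(d-1)}$ times the maximum of $|U(y)t|$ over the nodes of radius $\rho_n$ and their directions. Then $|U(y)|\le\gamma_n$ and $\gamma_0=0$. By (3),

$$\gamma_n\le(1+\varphi_n)\gamma_{n-1}+\sqrt{2(d-1)}\;l_n\sqrt{1+\max\{\gamma_n,\gamma_{n-1}\}^2}.$$

By (19), the numbers $g(\rho_n)$ satisfy the corresponding equality up to $O(\delta^2)$. The discrete Gronwall argument in the proof of Theorem 4.1 gives $|U(p)|\le g(|p|)+c\delta$. Apply Lemma 2.1 and let $\delta\to0$. ∎
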